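# Coherent Three-way Learning: The Price of Never Contradicting Oneself

Claude

*Autonomous unpublished manuscript*

***Abstract*—An orthopair is meant to approximate a concept from below and from above. We ask when a learned orthopair approximates one concept that depends on the data distribution but not on the sample. Independent runs may then abstain in different places, but do not give opposite answers. For classes of dimension $d$, error and abstention at most $\epsilon$, and conflicts of mass at most $\gamma\le(\epsilon/d)^2$, we show that the worst-case sample complexity grows as $(d/\epsilon)\ln(1/\gamma)$, up to a factor $(\ln\ln(1/\gamma))^2$. For binary classes this growth stops at $2^{\Theta(d)}/\epsilon$, where conflicts can be removed altogether. Thus finite VC dimension characterizes conflict-free learning, also in the agnostic setting, but an exponential price is unavoidable. For classes of orthopairs the growth never stops, and one class of dimension one has no conflict-free learner.**

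## I. Introduction

Three-way decision (TWD) [1] allows a classifier to accept, reject or abstain. Such a classifier is an orthopair [2], usually read as partial knowledge of a concept: whatever it asserts is true of that concept. Campagner and Ciucci [3] developed a PAC theory for orthopairs. Their general theorem bounds error and abstention, but does not supply a concept that the learned orthopair is about. They obtain one, the target, for consensus voting over a finite class in the realizable case. They ask whether this link with selective prediction extends to the agnostic case.

Exact agreement with the target [4] is rarely attainable. It requires a finite star number, which already excludes intervals [5]. In this article we let the concept be any accurate one that is *fixed by the distribution*. This preserves the meaning of an orthopair, and it ensures that retraining on fresh data does not turn an acceptance into a rejection. We call such learners *coherent*, and we determine their worst-case sample complexity up to the factors stated in the abstract.

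The upper bounds come from voting with a margin. The main contribution is the lower bound, which holds for every learner. It rests on a class of VC dimension $O(\ln n)$ on which two runs of any accurate learner with $n$ examples are likely to give opposite labels to a point in the support of the distribution.

Section II gives the background and discusses earlier work. Section III states and proves the results, and Section IV lists open problems.

## II. Background

### A. Three-way Decision and Orthopairs

The instance space $X$ is countable, and $\mathcal D$ denotes a distribution on $X\times\{0,1\}$. A concept $C\subseteq X$ is identified with its indicator. Its risk is $\mathcal L_{\mathcal D}(C)=\Pr[C(x)\ne y]$.

**Definition 1.** *An* orthopair *is a pair $O=(P,N)$ of disjoint subsets of $X$. We write $O(x)=1$ on $P$, $O(x)=0$ on $N$, and $O(x)=\bot$ on the remaining points, which form the* boundary. *The* conflict set *of $O$ with a concept $C$ is $(P\setminus C)\cup(N\cap C)$. If it is empty, $O$ is* consistent *with $C$.*

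Let $F_{\mathcal D}(O)=\Pr[O(x)\neq y]$, which counts both errors and abstentions. We call $\mathcal D$ *realizable* for a class $\mathcal O$ if $F_{\mathcal D}(O)=0$ for some $O\in\mathcal O$. This is the strong realizability of [3].

As in [3], $EVC(\mathcal O)$ is the largest size of a set on which $\mathcal O$ produces every binary labeling without abstaining, and $AVC(\mathcal O)$ is the VC dimension of the boundaries. A class is *binary* if all boundaries are empty. In that case $EVC$ is the VC dimension.

### B. Computational Learning Theory

The *dual VC dimension* $d^*$ of a binary class is the VC dimension of the family of maps $h\mapsto h(x)$, $x\in X$. We use the following known results.

**Theorem 1.** *Let $d\geq1$.*

1. *If $EVC(\mathcal O)\le d$, some learner with binary outputs has expected risk at most $d/(m+1)$ on $m$ examples from any realizable distribution* [6], [7].
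2. *For a binary class of VC dimension $d$ and a realizable distribution, the majority of three empirical risk minimizers (ERMs), trained on independent samples of size $m$, has expected risk $O(d/m)$* [8].
3. *With probability $1-\delta$, a sample of size $O((d+\ln(1/\delta))/\eta^2)$ estimates within $\eta$ the probabilities of all sets in a family of VC dimension $d$. ERM on $O(d/\eta^2)$ examples has expected excess risk at most $\eta$* [9].
4. *A binary class of VC dimension $d$ has $d^*<2^{d+1}$* [10].

The closest earlier idea is due to Freund, Mansour and Schapire [11]. Their weighted vote abstains near a tie and rarely opposes a rule determined by the distribution. Its accuracy depends on the size of the class or on a prior. Selective ensembles [12] give a related guarantee for each fixed input. Work on selective prediction instead measures agreement with the true labels or with a best hypothesis [4], [13], [14].

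Replicability [15] asks for identical outputs under shared randomness, and fails even for thresholds [16]. Its pointwise relaxation [17] is achievable for all VC classes. It concerns one input at a time, needs shared randomness, and has a cost quadratic in the inverse disagreement probability.

Our upper bounds combine the voting idea of [11], [12] with the use of $d^*$ by Moran and Yehudayoff [18]. In robust learning, a similar factor $d^*$ was recently removed from the sample complexity [19]. We show that for coherent learning it cannot be replaced by any polynomial in $d$.

### C. Acyclic Groups

Let $G$ be a group generated by a set $E$ of involutions. For $\alpha\subseteq E$, write $\langle\alpha\rangle$ for the generated subgroup. A *coset cycle* of length $r\geq2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_r}$ such that, for all $i$,

$$g_{i+1}\in g_i\langle\alpha_i\rangle,\qquad g_i\langle\alpha_{i-1}\cap\alpha_i\rangle\cap g_{i+1}\langle\alpha_i\cap\alpha_{i+1}\rangle=\emptyset .$$

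**Theorem 2** (Otto [20]; see [21, Sections 3 and 5]). *Let each element of a finite set $E$ act as an involution on a finite set $\Sigma$, and let $\kappa\ge2$. There is a finite group $G$, generated by $E$ as a set of distinct involutions, such that these actions extend to a right action of $G$ on $\Sigma$ and $G$ has no coset cycle of length at most $\kappa$.*

Related finite complexes were used in multiclass learning by Brukhim et al. [22]. We also use *clique trees* [23]: the maximal cliques of a finite chordal graph can be arranged in a tree so that those containing any given vertex form a subtree.

## III. Coherent Three-way Learning

**Definition 2.** *A learner $A$, mapping $m$ examples to an arbitrary orthopair, is* $(\epsilon,\delta,\gamma)$-coherent *for $\mathcal O$ if for every realizable $\mathcal D$ there is a concept $C_{\mathcal D}$ such that, with probability at least $1-\delta$ over $S\sim\mathcal D^m$:*

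1. *$F_{\mathcal D}(A(S))\le\epsilon$;*
2. *the conflict set of $A(S)$ with $C_{\mathcal D}$ has $\mathcal D$-mass at most $\gamma$.*

The concept $C_{\mathcal D}$ then has risk at most $\epsilon+\gamma$. With probability at least $1-2\delta$, two independent runs give opposite labels on a mass of at most $2\gamma$.

Fix $\delta=1/100$ and consider the least sample size of a coherent learner for a class. Let $m_{\rm bin}(d,\epsilon,\gamma)$ be its supremum over binary classes of VC dimension at most $d$. Let $m_{\rm tw}(d,\epsilon,\gamma)$ be its supremum over classes of orthopairs with $EVC\le d$. Our main result is the following.

**Theorem 3.** *There are positive constants $c,c',d_0,\epsilon_0$ with the following property. Let $\epsilon\le\epsilon_0$, $0\le\gamma\le(\epsilon/d)^2$ and $\Gamma=\ln(1/\gamma)$. For $d\ge d_0$,*

$$c\,\frac d\epsilon\min\Big\{\frac{\Gamma}{\ln^2\Gamma},\,2^{cd}\Big\}\le m_{\rm bin}(d,\epsilon,\gamma)\le c'\,\frac d\epsilon\min\{\Gamma,\,2^{d}\}. \tag{1}$$

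*For $d\ge1$,*

$$c\,\frac d\epsilon\,\frac{\Gamma}{\ln\Gamma}\le m_{\rm tw}(d,\epsilon,\gamma)\le c'\,\frac d\epsilon\,\Gamma. \tag{2}$$

*When $\gamma=0$, the terms involving $\Gamma$ are read as $\infty$. The lower bounds hold even for randomized learners whose concept $C_{\mathcal D}$ may depend on their internal randomness.*

The proof occupies Sections III-A to III-D.

### A. The Upper Bounds

**Proposition 1.** *If $EVC(\mathcal O)\le d$ and $0<\gamma\le\epsilon/2$, then $O(\frac d\epsilon\ln\frac2{\gamma\delta})$ examples suffice for coherent learning. For a binary class, $O(\frac d\epsilon(d^*+\ln\frac2\delta))$ examples suffice even if the conflict set must be empty.*

*Proof.* By Theorem 1, there is a binary learner with expected risk at most $\epsilon/8$ on $O(d/\epsilon)$ examples. Let $p(x)$ be the probability that its output labels $x$ with $1$, and put $C_{\mathcal D}=\{p\ge1/2\}$. Run it on $k$ independent samples, let $\hat p$ be the average output, and return

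$$O=(\{\hat p>5/8\},\{\hat p<3/8\}).$$

Call $x$ *bad* if $|\hat p(x)-p(x)|>1/8$. Every point of conflict is bad. If $x$ is not bad and $O(x)\ne y$, then $|p(x)-y|\ge1/4$. Since $\mathbb E|p(x)-y|\le\epsilon/8$, such examples have mass at most $\epsilon/2$. It therefore suffices to bound the mass of the bad points by $\gamma$.

By Hoeffding's inequality, each point is bad with probability at most $2e^{-k/32}$. Markov's inequality gives the first claim with $k=\lceil32\ln(2/(\gamma\delta))\rceil$.

For the second claim, use the learner of Theorem 1(2). The maps $(h_1,h_2,h_3)\mapsto{\rm maj}(h_1(x),h_2(x),h_3(x))$, indexed by $x$, have VC dimension $O(d^*+1)$ by Sauer's lemma. By Theorem 1(3), for $k=O(d^*+\ln(2/\delta))$ no point is bad, with probability $1-\delta$. □

Together with Theorem 1(4), this proves the upper bounds of Theorem 3.

### B. A Hard Instance

The lower bounds use a test point that is typical of the true distribution. Together with the training sample, however, it looks typical of another distribution, under which it has the opposite label.

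**Proposition 2.** *There is a constant $c_1$ such that for every $n\ge2$ there are a finite set $X_n$, a binary class $\mathcal H_n$ on $X_n$ of VC dimension at most $c_1\ln n$, a class of orthopairs $\mathcal O_n$ on $X_n$ with $EVC\le1$, and a random tuple $(\mathcal D,\mathcal D',S,x,y)$ satisfying:*

1. *$\mathcal D$ and $\mathcal D'$ are realizable for both classes, and each is uniform on at most $e^{c_1n\ln n}$ examples.*
2. *Given $\mathcal D$, the law of $S$ is $\mathcal D^n$ and the law of $(x,y)$ is $\mathcal D$.*
3. *The law of $(\mathcal D',S,(x,1-y))$ changes by at most $1/100$ in total variation if $(S,(x,1-y))$ is replaced by a fresh sample from $(\mathcal D')^{n+1}$.*

In item 2, $S$ and $(x,y)$ are dependent. We construct everything except $\mathcal H_n$ here, and $\mathcal H_n$ in Section III-C.

**Cards and fans.** Let $M=100(n+1)^4$. A *card* consists of a colour in $[M]$, a position in $[M]$, a list in $[M]^n$ and a bit. Let $\Omega$ be the set of the $2M^{n+2}$ cards. Draw an arc $\omega\to\omega'$ if the position of $\omega'$ occurs in the list of $\omega$.

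A tuple $(\omega_0,\dots,\omega_n)$ is a *fan*, with *apex* $\omega_0$, if:

- the list of $\omega_0$ is the sequence of positions of $\omega_1,\dots,\omega_n$;
- the colours are distinct, and no two of the lists share an entry;
- the position of $\omega_0$ occurs in none of the lists of $\omega_1,\dots,\omega_n$.

The arcs between distinct members of a fan are exactly $\omega_0\to\omega_a$, $a\geq1$. Moreover, any card receives an arc from at most one member of a fan.

**Types.** Let $I$ be a copy of $\Omega$, whose elements we call *slots*. Slots retain only their colours. Add one slot $o\notin I$ of colour $0$. The set $\Sigma$ contains two kinds of *types*:

- A *plain* type is a map $\beta:I\to\{0,1\}$. It gives each slot in $I$ a bit and has no arcs.
- A *wired* type is a colour-preserving bijection $\sigma:I\to\Omega$. Slots inherit bits, positions and arcs from their cards.

No arc enters $o$. In a type with bits $b$, the *view* of $i\in I$ from a slot $j$ is

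$$\ell(i\mid j)=b(i)\oplus\mathbb 1[i\to j].$$

Let $E$ consist of the triples $e=(J,\sigma,\beta)$ in which $J=(i_0,\dots,i_n)\in I^{n+1}$, the wired type $\sigma$ maps $J$ to a fan, and the plain type $\beta$ has the same bits as $\sigma$ on $i_1,\dots,i_n$ and the opposite bit on $i_0$. In both types,

$$\ell(i\mid j)=\beta(i)\quad\text{for all distinct }i,j\in J. \tag{3}$$

Let $e$ act on $\Sigma$ by exchanging $\sigma$ and $\beta$ and fixing all other types.

Take $G$ from Theorem 2. Call a set $Z$ *small* if $|Z|+|Z|^2\le\kappa$. Every set that we need to be small will have size bounded by a function of $n$ alone, independently of $G$. We choose $\kappa\ge n+4$ large enough for all of them.

**Points and blocks.** The group $G$ acts freely on $W=\Sigma\times G$ by $(\tau,g)g'=(\tau g',gg')$. The *type* of $(\tau,g)$ is $\tau$. An *orbit* will always mean a set $w\langle\alpha\rangle$ with $w\in W$ and $\alpha\subseteq E$.

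Let $\alpha_i$ be the set of generators whose tuple $J$ contains the slot $i$. The instance space $X_n$ consists of the *points*

$$x_i(w)=(i,\,w\langle\alpha_i\rangle),\qquad i\in I\cup\{o\},\ w\in W.$$

A point $x$ has the colour $c(x)$ of its slot. Points with slot $o$ are called *seeds*.

The *cluster* of $w$ is its orbit under the generators that fix its type. Clusters partition $W$, and each has a single type. The *block* of a cluster is the set of points whose orbits meet it. Within a block, points inherit bits, cards, arcs and views from their slots. Two distinct points are *adjacent* if they share a block. A set of points is *thin* if it lies in two different blocks.

**Lemma 1.** *For all $\alpha,\alpha'\subseteq E$ we have $\langle\alpha\rangle\cap\langle\alpha'\rangle=\langle\alpha\cap\alpha'\rangle$. Moreover, for any family of at most $\kappa$ orbits there is a tree, with nodes labeled by elements of $W$, such that the nodes with labels in any one of the orbits form a nonempty subtree, and intersecting orbits have intersecting subtrees.*

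*Proof.* An element $g\in(\langle\alpha\rangle\cap\langle\alpha'\rangle)\setminus\langle\alpha\cap\alpha'\rangle$ would give the coset cycle $(1,\alpha),(g,\alpha')$. This proves the first claim. Since the action is free, a nonempty intersection of orbits is therefore an orbit.

Let $F_1,\dots,F_r$ be orbits, with $3\le r\le\kappa$, such that cyclically consecutive ones intersect. They lie in one $G$-orbit, which we identify with $G$. Some three consecutive ones have a common element, since otherwise elements $g_i\in F_{i-1}\cap F_i$ give a coset cycle.

The cases $r\ge4$ show that the intersection graph of the family is chordal. The case $r=3$ shows that pairwise intersecting orbits have a common element: replace two of them by their intersection and use induction.

Take a clique tree and label each maximal clique by a common element. By maximality, that element lies in no other orbit of the family. □

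**Lemma 2.**

1. *The intersection $Q$ of two different blocks has at most $n+1$ points, with distinct nonzero colours. If either block is wired, the cards of $Q$ in it belong to one fan. For distinct $x,z\in Q$, the view $\ell(x\mid z)$ is the same in both blocks and does not depend on $z$.*

   *Hence $\ell(x\mid z)$ is well defined whenever $x,z$ are adjacent and $x$ is not a seed. On a thin set $Q$ with $|Q|\ge2$, we denote the common view of $x$ by $\beta_Q(x)$.*
2. *Every small set $Z$ of points has a* tree decomposition*: a tree whose nodes $u$ carry blocks $K_u$ and bags $Z_u\subseteq Z\cap K_u$, such that neighbouring nodes have different blocks, the bags containing any point of $Z$ form a nonempty subtree, and adjacent points of $Z$ share a bag.*
3. *If $Q$ is thin, $|Q|\ge2$ and $z\notin Q$, then at most two points $x\in Q$ adjacent to $z$ have $\ell(x\mid z)\ne\beta_Q(x)$.*

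*Proof.* 1) Take a nonempty $Y\subseteq Q$ with $|Y|\le n+2$. Apply Lemma 1 to the two clusters and the orbits of the points of $Y$. The subtrees of the clusters are disjoint. Each of the other subtrees meets both, so it contains the path joining them. Thus some $w$ in the first cluster and some $w'$ in the second lie in the orbits of all points of $Y$.

It follows that these points have distinct slots. By Lemma 1, $w'$ is obtained from $w$ by a sequence of generators whose tuples contain all these slots. The type changes at least once along the sequence, because the clusters differ. At each change, the slots lie in a fan of the wired type, and their mutual views are preserved and satisfy (3). In particular $|Y|\le n+1$. We may therefore take $Y=Q$, and all the claims follow.

2) Apply Lemma 1 to the orbits of the points of $Z$ and, for each adjacent pair, one cluster witnessing adjacency. To a node labeled $w$, assign the block of the cluster of $w$ and the bag of the points of $Z$ whose orbits contain $w$. Contract all edges whose ends have the same block, merging their bags. The subtree of each chosen cluster collapses into one node, whose bag contains the corresponding pair.

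3) Let $Q'$ be the set of neighbours of $z$ in $Q$. We may assume $|Q'|\ge3$. Pairwise intersecting subtrees have a common node, so by item 2 the clique $Q'\cup\{z\}$ lies in a block $K$. Since $Q'$ is thin, item 1 applies to it in $K$.

If $K$ is plain, there is no disagreement. If $K$ is wired, $\beta_Q(x)$ equals the bit of $x$ for every $x\in Q'$ other than the apex. Such an $x$ disagrees only if $x\to z$, which holds for at most one member of the fan. □

**The distributions and the orthopairs.** For $w\in W$, let $\mathcal D_w$ be uniform on the points $x_i(w)$, $i\in I$, labeled by their bits in the type of $w$. Let $O_w$ give these points these labels and abstain elsewhere. Put $\mathcal O_n=\{O_w:w\in W\}$.

No two points $x,z$ are shattered by $\mathcal O_n$. If they share only one block, they receive at most one binary labeling. If they share several, their bits in each are $(\ell(x\mid z),\ell(z\mid x))$ with at most one entry flipped, since a fan has no pair of opposite arcs. Hence $EVC(\mathcal O_n)\le1$.

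**The random tuple.** Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\Omega$. Give $\omega_0$ the list of their positions, and independent uniform values for its other attributes. Then $\omega_0$ is also uniform on $\Omega$. The tuple fails to be a fan with probability at most

$$\frac{\binom{n+1}2(1+n^2)+n^2}{M}\le\frac1{100}.$$

Independently, draw a uniform wired type $\sigma$ and a uniform $g\in G$. Put $w=(\sigma,g)$ and $i_a=\sigma^{-1}(\omega_a)$. Label $x_{i_a}(w)$ by the bit of $\omega_a$. Let $S$ consist of the examples with $a\ge1$, let $(x,y)$ be the example with $a=0$, and put $\mathcal D=\mathcal D_w$. Item 2 of Proposition 2 holds.

If the cards form a fan, let $J=(i_0,\dots,i_n)$ and draw $\beta$ uniformly subject to $e=(J,\sigma,\beta)\in E$. Put $w'=we=(\beta,ge)$. Then $x_{i_a}(w')=x_{i_a}(w)$ for all $a$, and $\beta$ labels these points as in $(S,(x,1-y))$. If the cards do not form a fan, let $w'$ be an independent uniform element of plain type. In either case put $\mathcal D'=\mathcal D_{w'}$.

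Condition on obtaining a fan. Then $J$ is uniform among slot tuples with distinct colours, and the bits of the cards are uniform and independent of $J$. Hence $\beta$ is uniform and independent of $J$. Also, $ge$ is uniform and independent of $(J,\beta)$. So $w'$ is uniform among elements of plain type and independent of $J$.

A fresh sample has this same joint law with $w'$, conditioned on its colours being distinct. Both conditioning events have probability at least $99/100$. This proves item 3.

### C. A Binary Class of Small Dimension

We now extend the orthopairs $O_w$ to concepts. Each concept spreads labels outward from a seed. Labels that disagree with the local views could accumulate and produce large shattered sets. We prevent this by letting the disagreeing points vote on the labels of later points.

Fix a seed $s$. A point is *reached* if some path of adjacent points with strictly increasing colours leads to it from $s$. In particular $s$ is reached, and we put $t(s)=-1$. For a reached $x\ne s$, define:

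- its *pivot* $z(x)$, the reached neighbour of least colour, with ties broken by a fixed order;
- its *time* $t(x)=c(z(x))$, which is less than $c(x)$;
- its *elders*, the reached neighbours $a$ with $t(a)<t(x)$, which include the pivot;
- its *voters*, namely $z(x)$ and those elders $a$ adjacent to $z(x)$ for which $h_s(a)\ne\ell(a\mid z(x))$.

Let $h_s(x)$ be the majority of $\ell(x\mid a)$ over the voters $a$, with ties resolved to $0$. This is a recursion on time. Put $h_s=0$ on $s$ and on unreached points, and let $\mathcal H_n=\{h_s: s\text{ a seed}\}$.

If $s=x_o(w)$, the only voter of each $x_i(w)$, $i\in I$, is $s$. Thus $h_s$ realizes $\mathcal D_w$, which gives item 1 of Proposition 2. It remains to bound the VC dimension.

For a set $Z\ni s$, let $h_s^Z$ be defined by the same rules using only the points of $Z$. In the next two lemmas $Z$ is small, and all notions refer to $h=h^Z_s$.

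Fix a tree decomposition of $Z$. Thin sets contain no seed, so exactly one bag contains $s$. Take its node as the root. Let $Q_u$ be the intersection of $Z_u$ with the bag of its parent, and put $Q_{\rm root}=\{s\}$. Points of $Z_u\setminus Q_u$ are *born* at $u$.

Call $u$ *live* if $Q_u$ contains a reached point, and let $z_u$ be the unique such point of least colour. Define

$$\Delta_u=\{a\in Q_u: a\text{ is reached and }h(a)\ne\beta_{Q_u}(a)\},$$

with $\Delta_u=\emptyset$ if $|Q_u|\le1$.

**Lemma 3.** *If $u$ is not live, no point in a bag at or below $u$ is reached. If $u$ is live, the reached points of $Z_u$ are $z_u$ and those of larger colour. Every reached point born at $u$ has pivot $z_u$, has all its elders in $Q_u$, and has voter set*

$$V_u=\{z_u\}\cup\{a\in\Delta_u:t(a)<c(z_u)\}.$$

*For a live child $v$ of $u$,*

$$V_v=\begin{cases}V_u\cap Q_v&\text{if }z_v=z_u,\\ \{z_v\}\cup\Delta_v&\text{otherwise.}\end{cases} \tag{4}$$

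*Proof.* Let $B$ be the set of points born at or below $u$. All their neighbours lie in $B\cup Q_u$, and $s\notin B$. So an increasing path into $B$ passes through $Q_u$, and every reached point of $B$ has colour greater than $c(z_u)$. Since $Z_u$ is a clique, the claims about reached points and pivots follow.

In particular, either $z_v=z_u$ or $c(z_v)>c(z_u)$. Reached points of $B$ therefore have time at least $c(z_u)$, so the elders of a point born at $u$ lie in $Q_u$. This gives the formula for $V_u$.

Finally, reached points of $Z_u$ have time at most $c(z_u)$, with equality for those born at $u$. This gives both cases of (4). □

**Lemma 4.** *Every live node $v$ has $|\Delta_v|\le127$, and hence $|V_v|\le128$.*

*Proof.* We use induction down the tree. We may assume that $Q=Q_v$ has at least two points. Let $u$ be the parent of $v$. Let $u_1,\dots,u_r=u$ be the maximal downward path ending at $u$ on which the pivot is $z_u$. By (4) and the induction hypothesis,

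$$V_{u_1}\supseteq\dots\supseteq V_{u_r},\qquad|V_{u_1}|\le128 .$$

Each point of $\Delta_v$ is either *old*, meaning that it lies in $Q_{u_1}$, or *new*, meaning that it is born at some $u_i$.

Suppose there are at least two old points. Their mutual views show that $\beta_Q$ and $\beta_{Q_{u_1}}$ agree on them, so they lie in $\Delta_{u_1}$. In this case $u_1$ is not the root, so the pivot changes at $u_1$. The old points lie in every $Q_{u_i}$, and by (4) they belong to every $V_{u_i}$. In all cases there are at most $127$ old points, and we are done if there is no new point.

Otherwise, list the new points as $x_1,\dots,x_q$ in order of birth. Let $v_j\geq1$ be the number of voters of $x_j$. Say that a voter $a$ *dissents* at $x_j$ if $\ell(x_j\mid a)\ne\beta_Q(x_j)$. Since $x_j\in\Delta_v$, at least $v_j/2$ of its voters dissent. Members of $Q$ never dissent, so there are at most $64$ old points.

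By Lemma 2(3), each voter dissents at no more than two of the $x_j$. The voter sets are nested, so counting dissents at $x_j,\dots,x_{j+7}$ gives

$$8\cdot v_{j+7}/2\le2v_j .$$

Thus $v_{j+7}\le v_j/2$. If $q\ge57$, then $v_{57}\le128/2^8<1$, which is impossible. Hence $|\Delta_v|\le64+56\le127$. □

**Lemma 5.** *For every seed $s$ and point $x$ there is a set $Z(s,x)\supseteq\{s,x\}$, of size at most $(M+2)(n+2)^{M+1}$, such that $h_s^Z(x)=h_s(x)$ whenever $Z\supseteq Z(s,x)$.*

*Proof.* Restricting to a subset can only remove reached points and increase times. A reached point keeps its pivot and time if the subset contains an increasing path from $s$ to that pivot.

No point has $n+2$ elders in $X_n$. Otherwise, take the point, these elders, and such a path for each of them other than $s$. In the resulting small set the point would still have $n+2$ elders, contrary to Lemmas 3 and 2(1).

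If $x=s$ or $x$ is unreached, take $Z(s,x)=\{s,x\}$. Otherwise take $x$, an increasing path to its pivot, and the sets $Z(s,a)$ for all its elders $a$. Times lie between $-1$ and $M-1$, which gives the size bound.

In any superset, $x$ keeps its pivot and exactly the same elders. By induction on time these keep their labels, and therefore so does $x$. □

**Lemma 6.** *The VC dimension of $\mathcal H_n$ is $O(\ln n)$.*

*Proof.* Let $k\ge2$ be the least integer with $2^{k/2}>(k+1)(kM)^{400}$. Then $k=O(\ln n)$. Suppose that $2^k$ seeds shatter a set $X'$ of $k$ points. The union $Z$ of the sets $Z(s,x)$ over these seeds and points is small, and the functions $h_s^Z$ shatter $X'$. Fix a tree decomposition of $Z$.

After a node is deleted from the tree, say that a component *owns* a point if it contains all bags holding that point. Assign each point of $X'$ to one of its bags and take a weighted centroid $u$. Each component of the tree without $u$ then owns at most $k/2$ points of $X'$. Call a component *relevant* if it owns at least one.

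Let $Y$ be the union of $X'\cap Z_u$ and the sets $Z_u\cap Z_v$, where $v$ ranges over the neighbours of $u$ in relevant components. Then $|Y|\le k(n+1)$.

Divide the seeds into at most $k+1$ groups, according to which relevant component, if any, contains their bag. With the tree rooted at the bag of $s$, define the *profile* of $s$ to consist of

$$\text{the reached points of }Y,\qquad h_s^Z|_Y,\qquad V_u\cap Y,\qquad\{z_u\}\cap Y .$$

All seeds for which $u$ is not live receive one further profile.

Within a group, the profile determines $h_s^Z$ on $X'$, except on the at most $k/2$ points owned by that group's component. Indeed, every other relevant component starts at a child $v$ of $u$, with $Q_v\subseteq Y$. The profile determines whether $v$ is live and, if so, determines $z_v$, the labels on $Q_v$, and $V_v$ through (4). By Lemma 3, these data determine the labels on $Z_v$ and the same data for the children of $v$.

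It remains to count profiles. The reached points of $Y$ are determined by $c(z_u)$ and $\{z_u\}\cap Y$, which take at most $(M+1)(|Y|+1)$ values. There are at most $(|Y|+1)^{128}$ choices for $V_u\cap Y$.

For the labels, work in the block $K_u$. Let $f(x)$ be the majority of $b(x)\oplus\mathbb 1[x\to a]$ over $a\in V_u$, with value $0$ on ties and on seeds. This function depends only on the multiset of positions of the voters, counting "no position" as one more value. So there are at most $(M+2)^{128}$ possibilities for $f$.

We have $h_s^Z=f$ on the reached points born at $u$. The same holds for reached $x\in Q_u\setminus(\Delta_u\cup\{z_u\})$, because every member of $V_u$ views $x$ as $\beta_{Q_u}(x)$. By Lemma 4, $h_s^Z$ differs from $f$ on at most $128$ reached points of $Y$. It vanishes on unreached points. The number of profiles is therefore at most

$$1+(M+1)(M+2)^{128}(|Y|+1)^{257}\le(kM)^{400}.$$

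Hence $2^k\le(k+1)(kM)^{400}\,2^{k/2}$, contrary to the choice of $k$. □

This completes the proof of Proposition 2.

### D. The Lower Bounds

*Proof of Theorem 3.* Choose integers $1\le q\le d$ and $n\ge2$ with $c_1n\ln n\le\Gamma/2$. Take $q$ disjoint copies of $X_n$ and one more point $*$. Form a class by labeling $*$ with $0$ and choosing a member of $\mathcal H_n$ separately on each copy. Its VC dimension is at most $qc_1\ln n$. Using $\mathcal O_n$ instead gives a class with $EVC\le q$. We show that a coherent learner $A$ for either class needs

$$m>\frac{qn}{10^4\,\epsilon}. \tag{5}$$

Suppose not. Given realizable distributions $\mathcal D_1,\dots,\mathcal D_q$ on the copies, let $\bar{\mathcal D}$ give weight $100\epsilon/q$ to each of them and the remaining weight to $(*,0)$.

First draw the $\mathcal D_i$ independently from $\mu$, the equal mixture of the laws of $\mathcal D$ and $\mathcal D'$. Run $A$ on a sample from $\bar{\mathcal D}$, obtaining $O$. The average of $F_{\mathcal D_i}(O)$ over $i$ is at most $1/100$ with probability at least $99/100$, and is always at most $1$. For a uniform index $j$, the expectation of $F_{\mathcal D_j}(O)$ is thus at most $2/100$.

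Let $\phi$ and $\phi'$ be this expectation when $\mathcal D_j$ is drawn from the law of $\mathcal D$ and of $\mathcal D'$, respectively. Then $\phi+\phi'\le4/100$.

Now draw a uniform $j$, draw $\mathcal D_i\sim\mu$ for $i\ne j$, and place the tuple of Proposition 2 in copy $j$, with $\mathcal D_j=\mathcal D$. Generate a sample of size $m$ from $\bar{\mathcal D}$, taking the examples in copy $j$ successively from $S$, and fresh from $\mathcal D$ if $S$ runs out. By item 2 of the proposition, this sample has law $\bar{\mathcal D}^m$ given $\bar{\mathcal D}$. Let $O_1$ be the output of $A$ on it. Let $O_2$ be the output on an independent sample, with the same internal randomness.

By item 2, $\Pr[O_2(x)\ne y]=\phi$. By Markov's inequality, $S$ runs out with probability at most $100\epsilon m/(qn)\le1/100$. Item 3 therefore gives

$$\Pr[O_1(x)\ne1-y]\le\phi'+2/100 .$$

So $O_1$ and $O_2$ give opposite labels to $x$ with probability at least $94/100$. In that event, one of them conflicts with $C_{\bar{\mathcal D}}$ at $x$.

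The mass of $x$ is at least $(100\epsilon/d)\,e^{-c_1n\ln n}$. This exceeds $\gamma$, because $\epsilon/d\ge\sqrt\gamma$ and $e^{-c_1n\ln n}\ge\sqrt\gamma$. Coherence bounds the probability of such a conflict in either run by $2/100$. This contradiction proves (5).

For (2), take $q=d$ and $n=\lfloor c_2\Gamma/\ln\Gamma\rfloor$, with $c_2$ a small constant. If $\gamma=0$, take $n$ arbitrarily large. For (1), take

$$n=\big\lfloor\min\{c_2\Gamma/\ln\Gamma,\;2^{c_2d}\}\big\rfloor,\qquad q=\min\{d,\lfloor d/(c_1\ln n)\rfloor\}.$$

For $c_2$ and $\epsilon_0$ small and $d_0$ large, these choices are admissible. In the second case $qn=\Omega(dn/\ln n)$, which gives (1). □

**Corollary 1.** *A binary class has $(\epsilon,\delta,0)$-coherent learners for all $\epsilon,\delta$ if and only if its VC dimension $d$ is finite. In the range of Theorem 3, the worst-case sample complexity is $2^{\Theta(d)}/\epsilon$. In contrast, some class of orthopairs with $EVC=1$ has no $(1/100,1/100,0)$-coherent learner.*

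*Proof.* Filling the boundary turns a coherent learner into a PAC learner, so finite VC dimension is necessary. Sufficiency and the rate follow from Proposition 1 and (1).

For the last claim, take the classes built from $\mathcal O_n$ with $q=1$, for all $n$, on disjoint domains. Let each orthopair abstain outside its own domain. Their union has $EVC=1$, and (5) holds for every $n$. □

This gives a new role to the second dimension of [3]. Under realizability, $AVC$ is not needed for accuracy, by Theorem 1(1). If both dimensions are finite, however, two applications of Sauer's lemma bound the number of traces on $r$ points by $(r+1)^{AVC+EVC}$. The positive sets then form a VC class, and Proposition 1 gives conflict-free learning.

### E. Coherent Learning and Agnostic Selective Prediction

Agnostic selective prediction asks for agreement with a best hypothesis, and its rates depend on the disagreement coefficient [13]. If the reference concept need only be nearly optimal, and may lie outside the class, finite VC dimension is enough.

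**Theorem 4.** *Let $\mathcal H$ be a binary class with VC dimension $d\geq1$ and dual VC dimension $d^*$. There is a learner using $O(d(d^*+\ln(2/\delta))/\epsilon^4)$ examples with the following property. For every distribution $\mathcal D$ there is a concept $C_{\mathcal D}$ such that, with probability at least $1-\delta$, the output $(P,N)$ satisfies*

$$P\subseteq C_{\mathcal D}\subseteq X\setminus N,$$

*and all three of these concepts have risk at most ${\rm opt}+\epsilon$, where ${\rm opt}=\inf_{h\in\mathcal H}\mathcal L_{\mathcal D}(h)$.*

*Proof.* Let $\eta=1/\lceil8/\epsilon\rceil$. Define $p$ and $\hat p$ as in Proposition 1, using $O((d^*+\ln(2/\delta))/\eta^2)$ runs of ERM on $O(d/\eta^2)$ examples each. Then $\mathbb E|p(x)-y|\le{\rm opt}+\eta$, and $\sup_x|\hat p(x)-p(x)|\le\eta$ with probability $1-\delta/2$. Put

$$L_a(f,\theta)=\Pr[y=1,\,f(x)\le\theta+a]+\Pr[y=0,\,f(x)>\theta-a].$$

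The average of $L_a(p,\theta)$ over the grid $\{0,\eta,\dots,1-\eta\}$ is at most $\mathbb E|p(x)-y|+a+\eta$. So some grid point $\theta_{\mathcal D}$ has $L_{2\eta}(p,\theta_{\mathcal D})\le{\rm opt}+4\eta$. The concept $C_{\mathcal D}=\{p>\theta_{\mathcal D}\}$ has risk at most ${\rm opt}+4\eta$, and the same bound holds for $L_\eta(\hat p,\theta_{\mathcal D})$.

Use $O((d+\ln(2/\delta))/\eta^2)$ fresh examples to estimate ${\rm opt}$ and all the values $L_\eta(\hat p,\theta)$ within $\eta$, with probability $1-\delta/2$. Let $\Theta$ be the set of grid points whose estimate exceeds that of ${\rm opt}$ by at most $6\eta$. Then $\theta_{\mathcal D}\in\Theta$, and $L_\eta(\hat p,\theta)\le{\rm opt}+8\eta$ for every $\theta\in\Theta$. Return

$$P=\{\hat p>\max\Theta+\eta\},\qquad N=\{\hat p\le\min\Theta-\eta\}.$$

The inclusions follow from $\theta_{\mathcal D}\in\Theta$. The risks of $P$ and $X\setminus N$ are at most $L_\eta(\hat p,\max\Theta)$ and $L_\eta(\hat p,\min\Theta)$, respectively. □

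The average of the risks of $P$ and $X\setminus N$ equals the error of $(P,N)$ plus half its abstention rate. Hence the three-way risk of [3] is at most ${\rm opt}+\epsilon$ for every abstention cost $\lambda_a\le1/2$.

## IV. Conclusion

For every VC class, a learned orthopair can serve as a lower and an upper approximation of one accurate concept that does not depend on the sample. No learner can make conflicts rare much faster than a vote over disjoint samples does. Removing them entirely can cost exponentially many examples in the VC dimension, and can be impossible for classes of orthopairs. The following questions remain open:

- The bounds of Theorem 3 differ by factors of $\ln\ln(1/\gamma)$ and in the constant of the exponent. Is the worst case for $\gamma=0$ of order $dd^*/\epsilon$?
- The hard classes are finite but extremely large. What is the cost of coherence for natural classes, such as halfspaces?
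- Can the factor $\epsilon^{-4}$ in Theorem 4 be reduced to $\epsilon^{-2}$?
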